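# Learning Time versus Circuit Size: A Cryptographic Barrier for Hamiltonian Dynamics Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhang, Wang and Yuan learn a constant number of short local Hamiltonian evolutions on $n$ qubits in polynomial time. Their learned circuit has polynomial depth, although the dynamics has a circuit of polylogarithmic depth. We show that, under a cryptographic assumption, this gap cannot be closed. Suppose that Goldreich's local generator with polynomial stretch and $\kappa$-bit seeds has quantum security $2^{\kappa^\delta}$ on most hypergraphs. Then in every lattice dimension $D>1/\delta$, a polynomial-time learner needs more than $n\exp(\log^c n)$ gates for some $c>0$. This holds for five evolutions of arbitrarily small constant duration, at constant diamond error, and it persists up to learning time $\exp(\log^\beta n)$ for every $\beta<\delta D$. Two unconditional algorithms complement the bound. Time $\exp(o(\log^D n))$ suffices for polylogarithmic depth when $D\ge2$, and polynomial time suffices when $D=1$. For evolution times below a constant threshold, polynomial time suffices for $n\exp(\log^{1-\Omega(1)}n)$ gates in every fixed dimension.

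---

A learned model of a quantum process has two costs: the time spent finding it, and the gates spent each time it is run. For constant-depth lattice circuits both can be small, since a polynomial-time algorithm returns another constant-depth circuit [1]. Hamiltonian dynamics is harder to handle, because evolved operators have tails outside the light cone.

Wu, Zhang, Wang and Yuan [2] controlled these tails by a cluster expansion and obtained a polynomial-time learner for constant-time dynamics. It stores a polynomially long Pauli expansion for each qubit, and their Theorem 2 compiles these lists into a circuit of polynomial depth. Anyone who knew the Hamiltonians could run the same dynamics in polylogarithmic depth [3], and exhaustive search finds such a circuit in quasi-polynomial time [1]. *Can a learner be fast and also return a shallow circuit?*

We prove that it can in one dimension. In higher dimensions it cannot, if local pseudorandom generators are sufficiently secure. The tails of five short evolutions can display a long pseudorandom table, while the couplings that generate the table cancel exactly from everything else. A learner can read the table entry by entry, but a small output circuit would compress it. For short evolution times we also reduce the polynomial overhead of Ref. [2] to a subpolynomial one.

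**Learning with a gate budget** — Place $n$ qubits on a $D$-dimensional cubic lattice. We consider

$$U=e^{-iH^{(1)}t_1}\cdots e^{-iH^{(K)}t_K},\qquad H^{(j)}=\sum_P\lambda^{(j)}_PP, \tag{1}$$

where $|t_j|\le t$, $|\lambda_P^{(j)}|\le1$, and $P$ ranges over Pauli strings of diameter at most $\Lambda$. The parameters $D,K,t,\Lambda$ are constants. Up to a constant rescaling of time, this is the lattice model of Ref. [2]. We take $0<\epsilon\le1$ and write $L=\log(n/\epsilon)$.

**Problem 1** (Learning with $g$ gates). *Given access to $U$, output with probability at least $2/3$ a circuit of at most $g$ gates whose channel $\mathcal V$ satisfies $\|\mathcal V-\mathcal U\|_\diamond\le\epsilon$.*

A gate is any channel on any two qubits, and ancillas are free. In the lower bound, the learner may be any quantum algorithm that queries $U$, $U^\dagger$ and their controlled versions. Our algorithms use only the random product inputs and Pauli measurements of Ref. [2].

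Small circuits for $U$ exist, so the obstruction must be computational. Fix a predicate $\varphi:\{0,1\}^d\to\{0,1\}$. A *hypergraph* $G$ is a list of $d$-tuples of distinct indices in $[\kappa]$. Goldreich's generator $f_G$ [4] applies $\varphi$ to each listed tuple of bits of a $\kappa$-bit seed. Call $G$ *$\delta$-secure* if no quantum circuit of size $2^{\kappa^\delta}$ distinguishes the output from uniform with advantage above $2^{-\kappa^\delta}$.

**Assumption 1** (with exponent $0<\delta<1$). *There are constants $d$ and $\tau>0$ and a predicate $\varphi$ such that, for all large $\kappa$, among the hypergraphs with $\lfloor\kappa^{1+\tau}\rfloor$ tuples:*

- *(weak form) at least one is $\delta$-secure;*
- *(strong form) all but a $\kappa^{-\tau}$ fraction are $\delta$-secure.*

Any generator with constant locality, polynomial stretch and this security gives the weak form: keep the outputs that use its most frequent predicate. The classical analogue, for some $\delta>0$, is one of the assumptions behind indistinguishability obfuscation [5]. The strong form asserts subexponential security of random local functions [6]. For suitable predicates, the attacks we know of take time $\exp(\kappa^{1-O(\tau)})$ [6–8], which is consistent with every $\delta<1$.

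**Hard instances** — We store a secret table $k$ of $N$ bits in the couplings of a cube. Let $F_k(y)$ be a Boolean function that can be evaluated with few lookups into $k$.

**Lemma 1** (Informal). *For $D\ge2$, there is a five-step evolution $U_k$ that depends on $k$ only through the function $F_k$. The value $F_k(y)$ affects $U_k$ with strength $e^{-O(\ell\log\ell)}$, where $\ell$ is $N^{1/D}$ times a polynomial in the cost of evaluating $F_k$.*

Control qubits steer a Majorana operator along a path of length $\ell$ through the relevant table entries, and Barrington's theorem [9] evaluates $F_k$ on the way. The difficulty is that the learner can normally see intermediate points of the path more easily than its end, and can set the control qubits inconsistently. We cancel all intermediate amplitudes exactly, and we test the control qubits before the path meets any secret coupling.

The signal is visible when $\ell$ is somewhat below $\log n$. The secret can then have almost $\log^Dn$ bits, which is too many to search in polynomial time. We expand it into $2^m$ pseudorandom bits, with $m\approx\log^cn$, and fill the lattice with such cubes. Their small signals add up to a constant diamond distance. A learner with small output then distinguishes these bits from random ones, because random bits cannot be compressed. Appendices C–F give the details.

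**Theoretical Guarantee** — Our main result is the following.

**Theorem 1.** *Let $D\ge2$, $1\le\beta<\delta D$, $K=5$ and $\epsilon=1$. Let $t>0$ be any constant, and let $\Lambda$ be a sufficiently large constant depending only on $D$. Consider learners that run in time $\exp(O(\log^\beta n))$.*

*(a) Under the weak form of Assumption 1, none solves Problem 1 with $g=n\log^{O(1)}n$.*

*(b) Under the strong form, there is a constant $c>0$ such that none solves Problem 1 with $g=n\exp(\log^cn)$.*

Polynomial time is the case $\beta=1$. The square lattice therefore requires $\delta>1/2$, while any $\delta>0$ suffices in a large enough dimension. The next two theorems need no cryptographic assumption.

**Theorem 2.** *For all constants $D,K,t,\Lambda$, Problem 1 can be solved with $nL^{O(1)}$ gates and depth $L^{O(1)}$ in time*

$$\exp\!\big(O(L^D/\log^{D-1}L)\big).$$

*For $D=1$ this time is polynomial in $n/\epsilon$.*

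So the restriction $D\ge2$ in Theorem 1 is necessary. If the weak form of Assumption 1 holds for every $\delta<1$, then for $D\ge2$ the exponent $D$ in Theorem 2 cannot be replaced by a smaller constant.

**Theorem 3.** *For all constants $D,K,\Lambda$ there is a constant $t_0>0$ such that, for $t\le t_0$, Problem 1 can be solved in time polynomial in $n/\epsilon$ with*

$$g=n\exp\!\big(O(L^{1-1/(3D+1)}\log L)\big).$$

Take $K\ge5$, short times and the hypotheses of Theorem 1(b) with $\beta=1$. The number of gates per qubit attainable in polynomial time then lies between $\exp(\log^cn)$ and $\exp(\log^{1-\Omega(1)}n)$.

**Applications** — Theorem 1 limits two natural improvements of Ref. [2].

*Shallower compilation*: The gate count of a circuit is at most its width times its depth.

**Corollary 1.** *Assume the weak form of Assumption 1 with $\delta>1/D$. For the class in Theorem 1, no polynomial-time learner outputs circuits of polylogarithmic depth on $n\log^{O(1)}n$ qubits. Under the strong form, depth $\exp(\frac12\log^cn)$ is excluded as well.*

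*Parameter extraction*: One might hope to convert the learned model back into a Hamiltonian variational ansatz, perhaps an overparameterized one. Such an ansatz can be compiled into $n\log^{O(1)}n$ gates by Fact 2 below.

**Corollary 2.** *Under the same weak assumption and for the same class, no polynomial-time learner outputs a finite-range lattice evolution with bounded couplings. This holds even if polylogarithmically many steps, polylogarithmic total time and $O(1)$ ancillas per site are allowed.*

**Discussion and Outlook** — Under Assumption 1 with $\delta>1/D$, short Hamiltonian evolutions differ from shallow circuits in a computational sense. Both can be learned in polynomial time, but only for circuits can the learner return a model of comparable size. Three questions remain. The exponents in Theorems 1(b) and 3 do not match. A single short evolution is easy because its Hamiltonian can be recovered [10, 11], and we do not settle $K=2,3,4$. Finally, Theorem 3 is proved only below a time threshold.

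---

# Supplementary Information

## Appendix A: Comparison to related works

### 1. Learning circuits and Hamiltonians

Huang et al. [1] learn lattice circuits of constant depth $d$ in polynomial time, with output depth $(D+1)(2d+1)+1$. For polylogarithmic depth their search takes quasi-polynomial time. Theorem 2 follows their method of fitting blocks and sewing them together. What it adds is the exponent, which makes one dimension polynomial and is conditionally optimal in higher dimensions. Hamiltonian learning from short evolutions [10, 11], or from one generic long evolution [12], concerns $K=1$. Zhao et al. [13] give cryptographic hardness for learning general circuits with any hypothesis. Our class is learnable in polynomial time, and only finding a small hypothesis is hard.

### 2. Hamiltonian simulation

The closest depth bound we know is the unconditional $\Omega(\log n/\log\log n)$ bound of Shen et al. [14] for nearest-neighbour circuits. It also adds up weak signals from many regions. By Ref. [3], no argument that applies to known Hamiltonians can exceed a polylogarithm. Encoding a function in the end-to-end amplitude of a chain appears in Ref. [15]. The rank estimate behind Theorem 3 uses the interpolation argument of Ref. [16]; see Ref. [17] for recent rank bounds for dynamics.

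### 3. Pseudorandomness

That compression breaks pseudorandomness is the idea behind the natural proofs barrier [18]. Appendix E adapts the constructions of Refs. [19, 20], and Ref. [21] builds other pseudorandom functions from Goldreich's generator. We avoid assuming security on explicit hypergraphs of low complexity, whose risks are discussed in Ref. [22].

## Appendix B: Preliminary knowledge

Distances are in the maximum norm, and $O_i$ is a Pauli matrix on qubit $i$. Let $S_i$ swap qubits $i$ and $n+i$, and put $S=\prod_iS_i$. As in Refs. [1, 2, 23],

$$U\otimes U^\dagger=S\prod_iU^\dagger S_iU,\qquad U^\dagger S_iU=\tfrac12\sum_{O\in\{I,X,Y,Z\}}U^\dagger O_iU\otimes O_{n+i}. \tag{2}$$

The factors $U^\dagger S_iU$ commute with one another.

**Fact 1** [1, 2]. *One experiment with a random product input and random Pauli measurements gives, for every $O_i$ and every Pauli string $P$, an unbiased estimate of the coefficient of $P$ in $U^\dagger O_iU$. Its magnitude is at most $3^{|P|+1}$, where $|P|$ is the weight.*

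**Fact 2** [3]. *A given finite-range lattice evolution with bounded couplings and duration at most $T$, where $T\ge1$, can be compiled efficiently to error $\epsilon$ with $nT\,\mathrm{polylog}(nT/\epsilon)$ gates and depth $T\,\mathrm{polylog}(nT/\epsilon)$. Also, by the Lieb–Robinson bound, deleting from Eq. (1) any terms not contained in the ball of radius $\rho$ around $i$ changes $U^\dagger O_iU$ by $e^{-\Omega(\rho\log\rho)}$ in norm.*

**Fact 3** [9]. *A Boolean formula of fan-in two and depth $h$ can be written as a product of at most $4^h$ permutations of $\{1,\dots,5\}$, each determined by one input bit. The product is the identity if the formula is false and the cycle $(1\,2\,3\,4\,5)$ if it is true.*

**Fact 4** [24]. *Take $s$ polynomial inequalities of degree at most $\Delta\ge2$ in $v$ variables, with $b$-bit integer coefficients and a nonempty solution set inside a box of constant side. A solution can be approximated to $b$ bits in time $(s\Delta)^{O(v)}b^{O(1)}$.*

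**Fact 5** [25]. *Given a subspace $V\subseteq\mathbb R^M$, one can find in polynomial time a basis of vectors of $\ell_1$ norm at most one in which every $x\in V$ has coordinates of magnitude at most $2|x|_1$.* This is an approximate barycentric spanner of the unit ball of $V$, found by linear programming.

**Fact 6** [26]. *Given a block encoding of a Hermitian operator $V$ with normalization $a$, a constant-time evolution under $V$ can be implemented to error $\nu$ with $O(a+\log(1/\nu))$ calls. The additional gates per call are linear in the number of ancillas.*

## Appendix C: Exact transfer along a chain

For $\xi\in\mathbb R^\ell$, let $J(\xi)=\sum_{j=1}^\ell\xi_j\big(|j\rangle\langle j-1|-|j-1\rangle\langle j|\big)$.

**Lemma 2.** *For $\ell\ge2$ and $0<\sigma\le1/4$, there are $\xi,\xi'\in[0,\sigma]^\ell$ such that*

$$e^{-J(\xi')}e^{J(\xi)}|0\rangle=\cos\theta\,|0\rangle+\sin\theta\,|\ell\rangle,\qquad \sin\theta\ge\frac{(\sigma/2)^\ell}{2\,\ell!}.$$

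*Proof.* Expand the exponential as a sum over walks. A walk from $0$ to $j$ uses each of the first $j$ edges, so

$$\langle j|e^{J(\xi)}|0\rangle=\frac{\xi_1\cdots\xi_j}{j!}\,g_j(\xi)$$

for a power series $g_j$ with constant term one. At most $\binom{j+2r}{r}$ such walks have length $j+2r$. Hence, on $[0,\sigma]^\ell$,

$$|g_j-1|\le\sum_{r\ge1}\frac{j!\,\sigma^{2r}}{r!\,(j+r)!}\le e^{\sigma^2}-1<0.07.$$

Fix $\xi=(\sigma/2,\dots,\sigma/2)$. On the face $\xi'_\ell=0$ of $[0,\sigma]^\ell$, consider the continuous map

$$\xi'_j\longmapsto\frac\sigma2\,\frac{g_j(\xi)\,g_{j-1}(\xi')}{g_{j-1}(\xi)\,g_j(\xi')},\qquad1\le j<\ell.$$

It sends the face into itself because $(1.07/0.93)^2<2$. By Brouwer's theorem it has a fixed point $\xi'$. Multiplying the first $j$ fixed-point equations gives

$$\langle j|e^{J(\xi)}|0\rangle=\frac{g_0(\xi)}{g_0(\xi')}\,\langle j|e^{J(\xi')}|0\rangle,\qquad0\le j<\ell.$$

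Both exponentials are orthogonal, and $e^{J(\xi')}$ fixes $|\ell\rangle$. The claim follows with $\sin\theta=\langle\ell|e^{J(\xi)}|0\rangle$. ∎

## Appendix D: Hiding a table in five short evolutions

**Definition 1.** A *lookup program* for tables $k\in\{0,1\}^N$ is a Boolean circuit that maps an input $y$ to instructions $(a_j,\pi_j^0,\pi_j^1)$, $j=1,\dots,q$. Here $a_j$ is an address in the table, and $\pi_j^0,\pi_j^1$ are permutations of $\{1,\dots,5\}$. Its *size* $s$ counts inputs, gates and output bits. It *computes* the Boolean functions $F_k$ if $\pi_q^{k[a_q]}\cdots\pi_1^{k[a_1]}$ sends $1$ to $1+F_k(y)$ for all $k$ and $y$.

**Lemma 3** (Formal version of Lemma 1). *Fix $D\ge2$, $t>0$ and a lookup program computing $F_k$. There are an integer $\ell\le s^{C_D}N^{1/D}$ and five-step evolutions $U_k$ and $U_*$ of the form (1), on a cube of side $O(\ell)$, with the properties below. The constants $C_D$ and $\Lambda$ depend only on $D$.*

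*For any Boolean function $F$, let $\Gamma_F$ read $y$ from a designated register and apply a fixed three-qubit reflection if $F(y)=1$. Put $U[F]=\Gamma_FU_*\Gamma_F$.*

1. *$U_k=U[F_k]$ for every table $k$.*
2. *For each $y$ there is a state $|\psi_y\rangle$ of the cube and a reference, preparable from $y$ with $\ell^{O(1)}$ gates, such that $U[F]|\psi_y\rangle=|\chi_{y,F(y)}\rangle$ depends on $F$ only through $F(y)$. Moreover $\langle\chi_{y,0}|\chi_{y,1}\rangle=1-\eta$, where $e^{-O(\ell\log\ell)}\le\eta\le1$.*

The rest of this appendix proves the lemma. We allow $O(1)$ qubits per site. Replacing each site by a block of constant size restores one qubit per site.

### 1. Cells and local tests

Let $M=\lceil N^{1/D}\rceil$. Identify addresses with points of $\{0,\dots,M-1\}^D$, padding $k$ with zeros. Take a grid of *cells* $z\in\{0,\dots,qM\}^D$. Cell $z$ will store the bit $k[z\bmod M]$.

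The targets $z_j=(j-1)M\mathbf 1+a_j$ increase in every coordinate. The *route* of $y$ runs from $\mathbf 0$ through $z_1,\dots,z_q$ to $qM\mathbf 1$. At each step it increases the first coordinate that is below that of the next target. For each $z$, a circuit $C_z$ of size $s^{O(1)}$ computes from $y$ the direction in which the route leaves $z$, with a default value if there is none. It also outputs $(\pi_j^0,\pi_j^1)$ if $z=z_j$, and two identity permutations otherwise.

Each cell is a cube of side $w=s^{O(1)}$. It contains *control qubits*, on which all our Hamiltonians are diagonal. They form a register $y_z$, some work bits, and four fields at the corner of the cell: two directions $\mathrm{in}_z,\mathrm{out}_z$ and two permutations $\pi_z^0,\pi_z^1$. Every bit pattern of a field is read as some legal value. The *test* of cell $z$ requires

$$y_z=y_{z-e_i}\ \text{ whenever the cell }z-e_i\text{ exists},\qquad(\mathrm{out}_z,\pi_z^0,\pi_z^1)=C_z(y_z). \tag{3}$$

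We express the test by constraints between neighbouring sites. Give $C_z$ bounded fan-in and fan-out, and put its inputs and gates on distinct diagonal sites of the cell. A wire from $(b,\dots,b)$ to $(b',\dots,b')$ changes one coordinate at a time. Since $D\ge2$, every site on it has a coordinate equal to $b$ or $b'$. So each site lies on $O(1)$ wires. Registers occupy the same positions in all cells and are compared along straight parallel wires.

Each wire has one work bit per site. The constraints say that consecutive bits agree, that gates are evaluated correctly, and that the outputs equal the fields. They can be satisfied exactly when Eq. (3) holds.

### 2. A network of switches

For each cell, choose a closed lattice walk from its corner that visits every site of its test, and each site $O(1)$ times. After padding the boundary, we may take these walks to be translates of one walk of length $O(w^D)$. Now build a directed graph whose edges are switched by the control qubits.

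- Along each walk lay a directed path of new vertices, the *tour* of $z$. An edge is on when the constraints at the site of its tail hold.
- Join the end of the tour of $z$ to the start of the tour of $z+e_i$ by a straight path of $w$ edges. Its first edge is on when $\mathrm{out}_z=i$, its last when $\mathrm{in}_{z+e_i}=i$, and the others always.
- Label the first edge of the tour of $z$ by the permutation $\pi_z^{k[z\bmod M]}$. Label all other edges by the identity.

The *source* is the start of the tour of $\mathbf 0$, and the *sink* is the end of the tour of $qM\mathbf 1$. All paths from the source to a given vertex have the same length. For every setting $x$ of the control qubits, each vertex has at most one incoming and one outgoing edge that is on.

Call $x$ *valid* if the edges that are on join the source to the sink. All tests along this path then pass. Its cells therefore hold the same string $y=y_{\mathbf 0}$, it follows the route of $y$, and the product of its labels sends $1$ to $1+F_k(y)$. Every $y$ has an efficiently computable valid setting $x(y)$, independent of $k$: write $y$ in all cells and fill in the fields and wires correctly.

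Finally, prepend a mirror copy of the graph. It has reversed edges, the same switches and only identity labels, and it shares only the source with the original. Let $v_0$ be the mirror image of the sink. The combined graph has levels $0,\dots,\ell$, with $\ell=\Theta(qMw^D)$, and each edge goes up one level. The sink is at level $\ell$.

For fixed $x$, the component of $v_0$ is a directed path $v_0,v_1,\dots$. If $x$ is valid, it ends at the sink $v_\ell$. If $x$ is invalid, it stops before the source and meets no label that depends on $k$.

### 3. The Hamiltonians

Give each vertex $v$ three qubits, and choose six anticommuting Pauli strings $\gamma_{v,1},\dots,\gamma_{v,5},\zeta_v$ on them. On the subspace where the control qubits equal $x$, define

$$A(\xi)=\frac12\sum_{e=(v\to v')\text{ on}}\xi_{\mathrm{level}(v')}\sum_{p=1}^5\zeta_v\gamma_{v,p}\,\gamma_{v',\pi_e(p)},$$

where $\pi_e$ is the label of $e$. This operator is anti-Hermitian. It has finite range because each switch and each label depends only on nearby control qubits. With $\xi,\xi'$ from Lemma 2, set

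$$U_k=e^{-A(\xi')}\,e^{A(\xi)}\,e^{-i\sigma\gamma_{v_0,1}}\,e^{-A(\xi)}\,e^{A(\xi')}. \tag{4}$$

All Pauli coefficients in the exponents are $O(\sigma)$. For a small enough constant $\sigma$, Eq. (4) therefore has the form (1) with $K=5$. Define $U_*$ in the same way, with every label replaced by the identity. Let $\Gamma_F$ apply $(\gamma_{v_\ell,1}+\gamma_{v_\ell,2})/\sqrt2$ at the sink when $F(y_{\mathbf 0})=1$. Conjugation by this reflection sends $\gamma_{v_\ell,1}$ to $\gamma_{v_\ell,2}$.

Fix $x$. Different components act on disjoint qubits, so all except the component of $v_0$ cancel in Eq. (4). If $x$ is invalid, $U_k$ equals $U_*$ on this subspace and acts trivially on the sink. Property 1 holds there.

Suppose that $x$ is valid. The Jordan–Wigner operators $c_{j,p}=\zeta_{v_0}\cdots\zeta_{v_{j-1}}\gamma_{v_j,p}$ anticommute and square to one. The $j$th edge of the path, with label $\pi$, contributes $\frac12\xi_j\sum_pc_{j,\pi(p)}c_{j-1,p}$ to $A(\xi)$. Let $p_j$ be the image of $1$ under the first $j$ labels, and put $c_j=c_{j,p_j}$. Then

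$$[A(\xi),c_j]=\xi_{j+1}c_{j+1}-\xi_jc_{j-1},$$

with $\xi_0=\xi_{\ell+1}=0$. This is the action of $J(\xi)$. Lemma 2 gives $U_k=e^{-i\sigma Q_{F_k(y)}}$ on this subspace, where

$$Q_b=\cos\theta\,\gamma_{v_0,1}+\sin\theta\,\zeta_{v_0}\cdots\zeta_{v_{\ell-1}}\gamma_{v_\ell,1+b}.$$

Likewise $U_*=e^{-i\sigma Q_0}$. The path depends on $x$ but not on $k$, so property 1 follows.

For property 2, set the control qubits to $x(y)$ and maximally entangle the vertex qubits with a reference. The overlap is the normalized trace of $e^{i\sigma Q_0}e^{-i\sigma Q_1}$. Since $Q_b^2=I$, it equals

$$\cos^2\sigma+\sin^2\sigma\cos^2\theta=1-\sin^2\sigma\sin^2\theta.$$

The bound on $\eta$ follows from Lemma 2. ∎

## Appendix E: A long pseudorandom table with few lookups

**Lemma 4.** *Assume either form of Assumption 1. Let $1\le\beta<\delta D$, $L=\log n$ and $R\le n$. There is a constant $\alpha<D$ such that, for every constant $\alpha'>0$ and all large $n$, the following objects exist:*

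- *a lookup program with $N\le L^\alpha$ and $s\le L^{\alpha'}$, whose inputs are pairs $y=(u,\omega)$ with $u\in\{0,1\}^m$;*
- *a joint distribution of a string $\mathsf G$, tables $k_1,\dots,k_R$ and bits $b=(b_r(u))_{r,u}$.*

*They have two properties.*

1. *$F_{k_r}(u,\omega)$ equals $b_r(u)$ if $\omega=\omega_{\mathsf G}(u)$, and $0$ otherwise. Here $\omega_{\mathsf G}(u)$ is computed from $(\mathsf G,u)$ by a circuit of size $n^{O(1)}$.*
2. *Quantum circuits of size $\exp(O(L^\beta))$ have advantage $o(1)$ in distinguishing $(\mathsf G,b)$ from an ideal pair, in which $b$ is uniform and independent of $\mathsf G$.*

*Under the strong form, $2L^c\le m\le4L^c$ for a constant $0<c<1$. Under the weak form, one can arrange $L^C\le2^m\le L^{O(1)}$ for any constant $C$.*

*Proof.* Deleting tuples preserves security, so we may decrease $\tau$. Choose $\tau\le1$, $\mu$ and $\alpha$ with $\mu\delta>\beta$ and $\mu(1+\tau)<\alpha<D$. We treat the strong form first.

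**Construction.** We build arrays $T_0,\dots,T_h$, where $T_j$ has $2^{m_j+1}$ words. Put

$$m_0=\lceil\mu(1+\tau)\log_2L\rceil,\qquad\kappa_j=2^{\lceil m_j/(1+\tau)\rceil},\qquad2^{m_{j+1}+1}=2^{2m_j}/\kappa_j.$$

For large $n$ we have $(1+\tau/3)m_j\le m_{j+1}\le2m_j$ and $L^\mu\le\kappa_j\le2^{m_j}\le\kappa_j^{1+\tau}$. Stop at the first $h$ with $m_h\ge2L^c$, and put $m=m_h$. Then $h=O(\log m)$, with a constant independent of $c$.

Words have $B+R$ bits, where $B=(d+2)m$, and $T_0$ is uniform. Split $T_j$ into halves $G_j$ and $Z_j$. The first $B$ bits of the word $G_j[e]$, reduced modulo the number of possible tuples, name a tuple $(i_1,\dots,i_d)$ of distinct indices in $[\kappa_j]$. Arrange $Z_j$ in rows of $\kappa_j$ words, and define

$$T_{j+1}[\rho,e]=\varphi\big(Z_j[\rho,i_1],\dots,Z_j[\rho,i_d]\big), \tag{5}$$

applying $\varphi$ separately in each bit position.

Let $\mathsf G$ consist of the first $B$ bits of all words in $G_0,\dots,G_{h-1}$. Let $b_r(u)$ be bit $B+r$ of the $u$th word of $T_h$. The table $k_r$ holds bits $1,\dots,B$ and $B+r$ of each word of $T_0$. Thus $N=O(L^{\mu(1+\tau)+c})\le L^\alpha$ for small $c$.

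**Pseudorandomness.** In hybrid $j$, choose $G_0,\dots,G_{j-1}$ and $T_j$ uniformly and independently, and compute the later arrays by Eq. (5). Hybrid $0$ is the real distribution, and hybrid $h$ is the ideal one.

In hybrid $j$, the hypergraph named by $G_j$ is within statistical distance $2^m2^{dm-B}=2^{-m}$ of uniform. It is therefore $\delta$-secure except with probability $L^{-\mu\tau}+2^{-m}$. Fix a secure choice. Then $T_{j+1}$ consists of at most $n^2$ outputs of its generator on independent seeds, one for each row and bit position. Replacing them one at a time by uniform strings leads to hybrid $j+1$.

The rest of the experiment has size $n^{O(1)}$, and $\exp(O(L^\beta))\le2^{L^{\mu\delta}}\le2^{\kappa_j^\delta}$ for large $n$. The total advantage is at most

$$h\big(L^{-\mu\tau}+2^{-m}+n^2\,2^{-L^{\mu\delta}}\big)=o(1).$$

**The lookup program.** Unfold Eq. (5) from the $u$th word of $T_h$. This gives a tree of depth $h$ and arity $d+1$, with $m^{O(1)}$ nodes. The first child of a node is the word $G_j[e]$. The other children are its $d$ words of $Z_j$.

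The string $\omega$ contains, for each internal node, a claim for the first $B$ bits of its first child. From $u$ and these claims, a circuit computes all addresses from the root down, without using the table. Assign values of $B+1$ bits to the nodes from the leaves up. A leaf reads the table, and an internal node applies $\varphi$ to its last $d$ children. Set $F_k(u,\omega)=1$ when every claim matches the value of the corresponding child and the last bit of the root is $1$.

Let $\omega_{\mathsf G}(u)$ be the string of true claims, read from $\mathsf G$ from the root down. With these claims all values are the true array entries, so $F_{k_r}=b_r(u)$. Conversely, suppose that all claims match. By induction from the leaves, each node's value is the true entry at its address: its first child is correct, so its claim is true, so its other children have the correct addresses. Hence $\omega=\omega_{\mathsf G}(u)$. This proves property 1.

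As a function of the claims and the table bits at the leaves, $F_k$ is a formula of depth $O(\log m)$. Fact 3 turns it into a lookup program, in which a factor that reads a bit of $y$ has $\pi^0=\pi^1$. Its size is $m^{O(1)}$, with an exponent independent of $c$. This is at most $L^{\alpha'}$ for small $c$.

**The weak form.** Let $\kappa=2^{\lceil\mu\log_2L\rceil}$. Fix one secure hypergraph, and truncate its number of tuples to a power of two. Take $\mathsf G$ to be this hypergraph. Start with $\kappa$ uniform words of $R$ bits. At each level, cut the whole array into rows of length $\kappa$ and apply Eq. (5) with $\mathsf G$. Each level multiplies the length by at least $\kappa^\tau/2$, so a constant number of levels gives $2^m\ge L^C$ words. Let $b_r(u)$ be bit $r$ of the $u$th word.

The table $k_r$ holds $\mathsf G$ and bit $r$ of each initial word. In the tree, every first child is now a leaf that reads a tuple from the table. Then $N=O(\kappa^{1+\tau}\log\kappa)\le L^\alpha$ and $s=(\log L)^{O(1)}$. Both arguments above apply, with no bad hypergraphs to exclude. ∎

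## Appendix F: Proof of Theorem 1

Put $R=\lfloor n/L^D\rfloor$. Apply Lemma 4 with $\alpha'$ so small that $C_D\alpha'+\alpha/D<1$, and then apply Lemma 3. We get $\ell\le L^{1-\Omega(1)}$. So $R$ disjoint cubes fit in the lattice, $\eta\ge n^{-o(1)}$, and $\eta R\to\infty$.

Suppose that a learner with the stated running time solves Problem 1 with

$$g=R\,2^m/L^2\ge n\,2^m/(2L^{D+2}).$$

In case (a), this exceeds any given $n\log^{O(1)}n$ once $C$ is large. In case (b), it exceeds $n\exp(L^c)$. It therefore suffices to reach a contradiction for this $g$.

### 1. The distinguisher

Given any pair $(\mathsf G,b)$, define $F_r$ by the formula in property 1 of Lemma 4. Put

$$U_{\mathsf G,b}=\bigotimes_{r=1}^RU[F_r],$$

with the identity on the remaining qubits. The evolution $U_*$ is fixed, and $F_r$ is computable from $(\mathsf G,b)$. A product formula thus implements $U_{\mathsf G,b}$, its inverse and their controlled versions to error $\nu$ with $(n/\nu)^{O(1)}$ gates.

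> **Algorithm 1: Distinguisher**
>
> **Input:** a pair $(\mathsf G,b)$.
>
> 1. Run the learner on $U_{\mathsf G,b}$. Reject unless it outputs, within its time bound, a circuit $\mathcal V$ of at most $g$ gates.
> 2. Draw $u$ uniformly and put $y=(u,\omega_{\mathsf G}(u))$.
> 3. Apply $\mathcal V$ to $|\psi_y\rangle^{\otimes R}$, with the remaining qubits in $|0\rangle$.
> 4. Measure the projector onto $\bigotimes_r|\chi_{y,b_r(u)}\rangle$, and accept on that outcome.

Up to error $o(1)$, this is a quantum circuit of size $\exp(O(L^\beta))$.

### 2. Real pairs

For a real pair, $U_{\mathsf G,b}=\bigotimes_rU_{k_r}$ by Lemma 3. This is a five-step evolution of the form (1), so the learner succeeds with probability at least $2/3$. Diamond error at most one changes the probability of any outcome by at most $1/2$. Algorithm 1 therefore accepts with probability at least $1/3$.

### 3. Ideal pairs

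Fix $\mathsf G$, a channel $\mathcal V$ and an index $u$. Call a string in $\{0,1\}^R$ *heavy* if step 4 accepts with probability at least $1/10$ when $(b_r(u))_r$ equals that string.

Suppose that twenty heavy strings had pairwise Hamming distance above $R/4$. Their states would have overlaps at most $e^{-\eta R/4}\le1/100$. The sum of the twenty projectors would then have norm at most $1.19$, but expectation at least $2$. This is impossible, so nineteen balls of radius $R/4$ cover the heavy strings. By Hoeffding's inequality, a uniform string is heavy with probability at most $19e^{-R/8}\le e^{-R/9}$.

The strings for different $u$ are independent. The probability that at least a tenth of them are heavy is at most

$$2^{2^m}e^{-R2^m/90}\le e^{-R2^m/100}.$$

Outside this event, $\mathcal V$ passes steps 2–4 with probability at most $1/5$.

A circuit of $g\ge n$ gates involves at most $3g$ qubits. Listing its wiring and discretizing each gate to accuracy $1/(100g)$ gives a $0.01$-net in diamond norm of size $e^{O(g\log g)}$. Since $g\log g=O(R2^m/L)$, we can take a union bound over the net. With probability $1-o(1)$ over $b$, *every* circuit of at most $g$ gates passes with probability at most $0.21$. This includes the learner's output, however it depends on $b$.

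Algorithm 1 thus has advantage at least $1/3-0.21-o(1)$, which contradicts Lemma 4. ∎

## Appendix G: Proof of Theorem 2

Put $\nu=\epsilon/(100n)$. Choose $\rho=O(L/\log L)$ so that the Lieb–Robinson error in Fact 2 is at most $\nu$. Tile the lattice by blocks $A$ of side $\rho$, truncated at the boundary. Let $A^+$ be the $\rho$-neighbourhood of $A$, and put $v=|A^+|\le(3\rho)^D$.

An evolution of the form (1) on $A^+$ is specified by the vector $\lambda\in[-t,t]^{O(v)}$ of products $t_j\lambda_P^{(j)}$. Call it $U_\lambda$, and let $\lambda^*$ be the restriction of the true parameters. We may round $t$ up to an integer.

**Estimation.** For $i\in A$ and $O\in\{X,Y,Z\}$, estimate each Pauli coefficient of $U^\dagger O_iU$ supported in $A^+$ to accuracy $\nu4^{-v}$. By Fact 1 and Hoeffding's inequality, $\exp(O(\rho^D+L))$ experiments suffice for all blocks. Call the resulting operator $\hat O_i$. Discarding the strings not supported in $A^+$ is a normalized partial trace, and hence a contraction. So $\hat O_i$ is within $2\nu$ of $U_{\lambda^*}^\dagger O_iU_{\lambda^*}$ and within $3\nu$ of $U^\dagger O_iU$.

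**Fitting.** Truncate each exponential series at order $O(v+L)$. This gives a Hermitian matrix polynomial $E_{i,O}(\lambda)$ within $\nu$ of $U_\lambda^\dagger O_iU_\lambda$ on the whole parameter box. Consider the inequality

$$\sum_{i\in A}\sum_O\operatorname{Tr}\big[(E_{i,O}(\lambda)-\hat O_i)^{2v}\big]\le(9\nu)^{2v}.$$

It holds at $\lambda^*$, where the left side is at most $3v\,2^v(3\nu)^{2v}$. Conversely, every solution has $\|E_{i,O}(\lambda)-\hat O_i\|\le9\nu$.

The polynomial has $O(v)$ variables, and its degree and coefficient length are $L^{O(1)}$. Expanding it and applying Fact 4 takes time $L^{O(v)}$. Allowing an error $\nu$ for rounding, we obtain an evolution $U_A$ on $A^+$ with

$$\|U_A^\dagger O_iU_A-U^\dagger O_iU\|\le14\nu\qquad(i\in A).$$

The total time is $\exp(O(\rho^D\log L+L))$, as claimed.

**Sewing.** In Eq. (2), replace $\prod_{i\in A}U^\dagger S_iU$ by $U_A^\dagger\big(\prod_{i\in A}S_i\big)U_A$. The total error is at most $21n\nu$ in operator norm, and hence below $\epsilon$ in diamond norm. Colour the blocks by their coordinates modulo three. Blocks of one colour have disjoint neighbourhoods and run in parallel. The result is a lattice evolution on $2n$ qubits with $3^D(2K+1)+1$ steps of constant duration. Compile it by Fact 2 and discard the second register. ∎

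## Appendix H: Proof of Theorem 3

Put $\nu=\epsilon/(100n)$ and $a=1/(3D+1)$. Fix $X=U^\dagger O_iU$, and let $|\cdot|_1$ be the $\ell_1$ norm of Pauli coefficients. We construct a small block encoding of an approximation to $X$.

Expand $X=\sum_jX_j$, where $X_j$ collects the $j$-fold nested commutators. A string produced by $j$ commutators fails to commute with $O(j+1)$ Hamiltonian terms. Therefore

$$|X_j|_1\le\frac{(Kt)^j}{j!}\,C^jj!\le2^{-j}$$

for a constant $C$ and all $t\le t_0=1/(2CK)$. Each string in $X_j$ is supported on a lattice walk of length $O(j)$ from $i$. Call a string *short* if such a walk of length $C_0L$ covers its support. For a large constant $C_0$, the other strings contribute at most $\nu$ to $|X|_1$.

### 1. Covering the short strings by product sets

Let $q=\lceil L^a\rceil$, $w=\lceil L^{2a}\rceil$ and $r=qw$. For $0\le s<q$, the *wall* $W_s$ consists of the sites with some coordinate $x$ such that $\lfloor x/w\rfloor\equiv s\pmod q$. Each site lies in at most $D$ walls, so each short string has weight $O(L/q)$ in some wall. The complement of a wall splits into boxes of side at most $r$, at mutual distance above $w$.

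The *cost* of a string in a box is zero if the string is trivial there. Otherwise it is one plus the length of the shortest walk from the corner of the box that covers the support in that box. A cost is at most $O(r^D)=O(L/q)$, and at most $e^{O(j)}$ patterns in a box have cost $j$.

Cut the walk covering a short string into $O(L/r)$ pieces of length at most $r$. Each piece meets $O(1)$ boxes and lies within $O(r)$ of their corners. So the string has total cost $O(L)$, spread over $O(L/r)$ boxes. Collect the boxes of nonzero cost greedily, in lexicographic order, into $O(q)$ *groups* of cost $O(L/q)$ each.

The *type* of a string records:

1. the first $s$ that minimizes its weight in $W_s$;
2. its restriction to $W_s$;
3. its cost in every box of the complement, which determines the groups;
4. its weight in the intersection of each group with each wall.

Items 2–4 fix the weight in every wall, so item 1 imposes no further condition. The strings of a given type therefore form a product set $\mathcal P_1\times\dots\times\mathcal P_{q'}$ over the groups, with a fixed pattern elsewhere. Different types give disjoint sets.

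Keep the types of short strings. For these, $q'=O(q)$ and $|\mathcal P_j|\le e^{O(L/q)}$. All sites involved lie within $O(L)$ of $i$, so the number of types is

$$\exp\big(O((L/q+q^2)\log L)\big)=\exp\big(O(L^{1-a}\log L)\big).$$

Together they contain $e^{O(L)}$ strings, each of weight $O(L)$. They can be listed in time $e^{O(L)}$ by enumerating walks.

### 2. A rank bound

On one type, the Pauli coefficients of an operator form a tensor with $q'$ indices. An *unfolding* is the matrix with one of these indices as its row index and the others as its column index.

**Lemma 5.** *If $p=O(L)$, then on each kept type every unfolding of $X_{\le p}=\sum_{j\le p}X_j$ has rank at most $\chi=\exp(O(L^{1-2a}\log L))$.*

*Proof.* Let $Y$ be the group that indexes the rows. For $1\le j\le w'=\lfloor w/\Lambda\rfloor$, let $Y_j$ be its $j\Lambda$-neighbourhood. No $Y_j$ meets another group, and each Hamiltonian term crosses the boundary of at most one $Y_j$. Multiply the terms crossing that boundary by a variable $z_j$.

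Now $X_{\le p}$ is a polynomial of degree at most $p$ in the $z_j$. Its value at $z=\mathbf 1$ is the sum of at most $(p+1)^{w'}$ coefficients. In each monomial, some $z_j$ has exponent $e\le p/w'$. By interpolation, the coefficient of that monomial is a linear combination of at most $(p+1)^{w'}$ operators. Each of these is the coefficient of $z_j^e$, with the other variables set to numbers.

Only $L^{O(1)}$ Hamiltonian terms are close enough to $i$ to contribute. Each such operator is therefore a linear combination of $L^{O(e+1)}$ words applied to $O_i$. A word contains $e$ commutators with single terms crossing the boundary of $Y_j$, and at most $e+K$ powers $(\mathcal L_{\rm in}+\mathcal L_{\rm out})^f$ with $f\le p$. Here $\mathcal L_{\rm in}$ and $\mathcal L_{\rm out}$ are commuting maps that act inside and outside $Y_j$.

Each power is a sum of $f+1$ product maps, and each crossing commutator is a sum of two. So the operator has Schmidt rank $L^{O(e+1)}$ across the boundary of $Y_j$. Its unfolding is a submatrix of its coefficient matrix across that boundary. Summing the ranks gives $L^{O(w+L/w)}$, and $w=O(L^{1-2a})$ because $a\le1/4$. ∎

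### 3. Compression and compilation

Estimate all kept coefficients to accuracy $\nu'=e^{-C_1L}$, and choose $p=O(L)$ with $2^{-p}\le\nu'$. By Fact 1 this takes $e^{O(L)}$ experiments.

On each type, let $V_j$ be spanned by the top $\chi$ left singular vectors of the $j$th unfolding of the estimated tensor. Project that tensor onto $V_1\otimes\dots\otimes V_{q'}$, and call the result $T$. If the type has $M$ strings, the estimate is within Euclidean distance $2\nu'\sqrt M$ of the tensor in Lemma 5. Truncated singular value decomposition gives a best low-rank approximation, so the projection moves the estimate by at most $2q'\nu'\sqrt M$.

The number of kept strings is $e^{O(L)}$, independently of $C_1$. For large $C_1$, the sum $\tilde X$ of the projected tensors therefore satisfies

$$\|\tilde X-X\|\le|\tilde X-X|_1\le2\nu,\qquad|\tilde X|_1\le3.$$

Choose a basis of each $V_j$ by Fact 5. Changing basis in one index multiplies the $\ell_1$ norm by at most $2\chi$. Hence $T$ is a combination of at most $\chi^{q'}$ tensor products of basis vectors, with total coefficient weight at most $3(2\chi)^{q'}$.

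Each basis vector is a combination of $e^{O(L/q)}$ Pauli strings with total weight at most one. Linear combination of unitaries block-encodes it with $e^{O(L/q)}$ gates and normalization at most one. Taking tensor products and summing over all terms and types gives a block encoding of $\tilde X$. Its size and its normalization are both $\exp(O(L^{1-a}\log L))$.

Substitute these approximations into Eq. (2). We obtain a Hermitian operator $\tilde S_i$ within $3\nu$ of the reflection $U^\dagger S_iU$. Following Ref. [2], implement $e^{-i\pi(\tilde S_i-I)/2}$, which is within $3\pi\nu/2$ of that reflection. Fact 6 does this to error $\nu$ with $\exp(O(L^{1-a}\log L))$ gates. The product over all $i$, followed by $S$ and by discarding the second register, has diamond error at most $12n\nu<\epsilon$. Every classical step takes time $e^{O(L)}$, which is polynomial in $n/\epsilon$. ∎
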